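# ESTIMATION OF THE ENTROPY OF STATIONARY GAUSSIAN FIELDS WITH SPECTRAL ZEROS OF FINITE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the Burg entropy $\int\log f$ of a stationary Gaussian field observed on a cube of $N=n^d$ sites, $d\ge2$, when the spectral density $f$ may vanish. For fields with range of dependence at most $q\ge1$ and variance in a sufficiently large fixed interval, the minimax error has exact order $N^{-1/2}+n^{-1-(d-1)/(4q)}$. For sufficiently large Hölder balls of smoothness $s>2q$, with zeros uniformly of order at most $2q$, the minimax error is found up to a logarithmic factor. If $d=2$, uniformly efficient estimators exist on both classes, and $s>2q$ cannot be weakened to $s=2q$. If $d\ge3$, they exist on neither.

**Résumé.** Nous étudions l'estimation de l'entropie de Burg d'un champ gaussien dont la densité spectrale peut s'annuler. Sur des classes assez grandes, nous obtenons la vitesse minimax pour les champs à portée finie et, à un facteur logarithmique près, pour les densités höldériennes dont la régularité dépasse l'ordre des zéros. L'estimation uniformément efficace y est possible en dimension deux, mais pas en dimension supérieure.

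**AMS Subject Classification.** 62G05, 62M40, 62M15, 62C20.

*Keywords and phrases:* Burg entropy, efficient estimation, Gaussian fields, spectral zeros, tapered periodogram.

## 1. INTRODUCTION

The integral of the logarithm of the spectral density, or Burg entropy, determines the entropy per site and the prediction error variance of a stationary Gaussian field. For processes, its estimation goes back to Davis and Jones [7] and Hannan and Nicholls [11], and the efficiency theory for spectral functionals is due to Khas'minskii and Ibragimov [13]. Ludeña [16] extended this theory to fields. Her Corollary 4.4 treats the Burg entropy in dimensions two and three, for smooth spectral densities bounded away from zero.

The restriction on the dimension in [16] comes from the bias of tapered periodograms. In regular parametric models this bias can be corrected (see Guyon [10], Dahlhaus and Künsch [6], and Robinson and Vidal Sanz [17]). Our interest is in the other restriction, positivity, which fails as soon as a stationary field is differenced in one direction. We show that it has a different status in the two dimensions of [16]. In dimension two it can be replaced by a uniform bound on the order of the zeros, provided the smoothness exceeds that order. In dimension three or more it cannot, even among trigonometric polynomials of fixed degree. We determine the rates which then replace the usual one.

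The obstruction is related to two known phenomena. A moving average unit root can be located to within $1/n$ from a series of length $n$ (Davis and Dunsmuir [8], Davis and Song [9]). Independent replications of a model with singular information improve the accuracy only by a small power of their number (Rotnitzky *et al.* [18]). A cube contains $n^{d-1}$ parallel series, and the two effects together give our first lower bound. For Hölder classes we add the moment matching method of Lepski, Nemirovski and Spokoiny [15].

Most of the work is to show that no other zero set, however curved or singular, gives a worse exponent. For trigonometric polynomials the entropy is a Mahler measure, which is continuous in the coefficients (Boyd [3]). However, with $N$ observations and range $q$, an error of $N^{-1/2}$ in the covariances can move it by $N^{-1/(4q)}$, far more than the minimax error. We therefore split the entropy according to the scale on which the density varies. The regular terms are estimated by smoothing a tapered periodogram. The singular term is estimated by pairwise tests, following Birgé [2]. We know of no earlier minimax rates for this problem.

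Section 2 states the lower bounds. Section 3 constructs an estimator and gives its rate, and Section 4 deals with efficiency. All proofs are in Section 5.

## 2. LOWER BOUNDS

Let $\mathcal T=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, with the maximum distance $|\lambda-\mu|$. Integrals over tori are taken with respect to Haar probability measure, $|S|$ is the measure of a set, and $\|\cdot\|$ is the $L^2$ norm. Let $(x_t)$ be a centered real stationary Gaussian field with

$$Ex_tx_{t+k}=\int f(\lambda)e^{i\langle k,\lambda\rangle}d\lambda .$$

We observe it on $L_n=\{1,\dots,n\}^d$, put $N=n^d$, and write $T_n(f)$ for the covariance matrix. The functional and its minimax error over a class $\mathcal C$ are

$$H(f)=\int\log f,\qquad \mathcal R_n(\mathcal C)=\inf_{\hat H}\sup_{f\in\mathcal C}\big(E_f(\hat H-H(f))^2\big)^{1/2}.$$

With this normalization, the efficient asymptotic variance of [16] is $2$.

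Fix an integer $q\ge1$ and $M>1$. The first class, $\mathcal P$, consists of the even nonnegative trigonometric polynomials with frequencies in $\{k:\sum_i|k_i|\le q\}$ and with $1/M\le\int f\le M$. These describe the fields of range at most $q$ for the lattice distance.

For the second class define

$$J_rf(\lambda)=\sum_{|\alpha|\le2q}r^{|\alpha|}|\partial^\alpha f(\lambda)|,\qquad0<r\le1 .$$

For $s\ge2q$, let $\mathcal F_s$ be the set of even nonnegative $f$ such that

$$\|f\|_{C^s}\le M,\qquad\inf_\lambda J_1f(\lambda)\ge1/M.\tag{2.1}$$

The first condition bounds the derivatives of order at most $s$ and, if $s$ is not an integer, the Hölder constants of exponent $s-\lfloor s\rfloor$ of those of order $\lfloor s\rfloor$. The second allows zeros of order at most $2q$. For $q=0$ it would be the positivity condition of [16].

Set

$$\kappa=1+\frac{d-1}{4q},\qquad \kappa_s=\frac{2s}{2s+d-1}\,\kappa=1+\frac{(d-1)(s-2q)}{2q(2s+d-1)} .\tag{2.2}$$

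**Theorem 2.1.** *Let $d\ge2$, $q\ge1$, $s>2q$, and let $M$ be large enough in terms of $d,q,s$. There is $c>0$ such that, for all large $n$,*

$$\mathcal R_n(\mathcal P)\ge c\,(N^{-1/2}+n^{-\kappa}),\tag{2.3}$$

$$\mathcal R_n(\mathcal F_s)\ge c\,\big(N^{-1/2}+n^{-\kappa_s}(\log n)^{-1/q}\big).\tag{2.4}$$

Two borderline cases require a bound on the constant.

**Theorem 2.2.** *Let $d\ge2$, $q\ge1$, $s\ge2q$, and let $M$ be large enough. For $\mathcal C=\mathcal P$ and $\mathcal C=\mathcal F_s$,*

$$\liminf_{n\to\infty}N\mathcal R_n(\mathcal C)^2\ge2.\tag{2.5}$$

*The inequality is strict for $\mathcal P$ if $(d,q)=(3,1)$, and for $\mathcal F_{2q}$ if $d=2$.*

These bounds are local. All the densities used in their proofs tend uniformly to

$$f_0(\lambda)=(2-2\cos\lambda_1)^q,$$

the spectral density of a white noise differenced $q$ times in the first direction.

## 3. ESTIMATION OF THE ENTROPY

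Let $\mathcal C$ be either $\mathcal P$, or $\mathcal F_s$ with $s>2q$. We divide $\mathcal T$ into cubes $B$ of side $\ell$, called blocks.

- For $\mathcal F_s$, take $\ell=2\pi/\lceil n^{(4q+d-1)/(2s+d-1)}\rceil$, and let $B^*$ be the cube of side $3\ell$ concentric with $B$.
- For $\mathcal P$, take $\ell=2\pi$ and $B=B^*=\mathcal T$, and put $s=4q+d+1$ in the formulas below.

In both cases $n\ell$ grows like a positive power of $n$. The quantity

$$\rho_n=n^{-1}(n\ell)^{-(d-1)/(4q)}\tag{3.1}$$

has order $n^{-\kappa_s}$ in the first case and $n^{-\kappa}$ in the second.

Take a nonzero taper $\chi\ge0$ in $C_c^\infty((0,1)^d)$, and let $a_t$ be proportional to $\chi(t/n)$, with $a_t\ge0$ and $\sum a_t^2=1$. Define

$$I(\lambda)=\Big|\sum_ta_tx_te^{-i\langle t,\lambda\rangle}\Big|^2,\qquad \Phi(\lambda)=\Big|\sum_ta_te^{-i\langle t,\lambda\rangle}\Big|^2,\qquad \bar g=\Phi*g .$$

Thus $E_fI=\bar f$.

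We first decompose the functional. Let $A_rg(\lambda)$ be the mean of $g$ over $\{|\mu-\lambda|\le r\}$. Fix a smooth nondecreasing $\gamma$ with $\gamma(y)=1/4$ for $y\le0$ and $\gamma(y)=y$ for $y\ge1/2$. When $A_rg>0$, put

$$G_rg=A_rg\cdot\gamma(g/A_rg).$$

This changes $g$ only where it is less than half its local mean. Fix $r_0\in(0,1/2]$ and let $r_j=2^{-j}r_0$. Let $j_n$ be the largest $j$ with $nr_j\ge(n\ell)^{1/(4q)}$, and put $r_*=r_{j_n}$. Define

$$H_0(g)=\int\log G_{r_0}g,\qquad H_j(g)=\int\log\frac{G_{r_j}g}{G_{r_{j-1}}g},\qquad\Lambda g=\log\frac g{G_{r_*}g}.$$

Then

$$H(f)=\sum_{j=0}^{j_n}H_j(f)+\sum_B\int_B\Lambda f.\tag{3.2}$$

For the first sum we use kernel estimators corrected for the taper, in the spirit of [10]. Let $v$ be smooth, even, supported in $[-1,1]^d$ and equal to one near the origin. Put $c_k=\sum_ta_ta_{t+k}$ and

$$h_j=\min\{r_j,(r_j^{2q}/N)^{1/(s+d)}\},\qquad W_j(\lambda)=\sum_k\frac{v(h_jk)}{c_k}e^{i\langle k,\lambda\rangle},\qquad\hat f_j=W_j*I.\tag{3.3}$$

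For the second sum we select one member of $\mathcal C$ on each block. Write $\|u\|_B^2=N\int_{B^*}u^2$ and

$$D_B(f,g)=\Big\|\frac{\bar f-\bar g}{\bar f+\bar g}\Big\|_B .$$

This is a pseudometric, since $|y-z|/(y+z)=\tanh(\frac12|\log(y/z)|)$. Let $\mathcal G_B$ be a maximal subset of $\mathcal C$ whose mutual distances exceed a constant $R_0$. The constant is chosen in the proof of Lemma 5.3, where $\mathcal G_B$ is shown to be finite. Say that $g'$ *beats* $g$ if

$$Z_B(g,g')=N\int_{B^*}\Big(I-\frac{\bar g+\bar g'}2\Big)\frac{\bar g'-\bar g}{(\bar g+\bar g')^2}\ge0.\tag{3.4}$$

Let $\hat g_B\in\mathcal G_B$ minimize

$$\operatorname{rad}(g)=\max\{D_B(g,g'):g'\in\mathcal G_B\text{ beats }g\}.$$

Our estimator $\hat H_n$ is

$$\sum_{j=0}^{j_n}H_j(\hat f_j)+\sum_B\int_B\Lambda\hat g_B,\tag{3.5}$$

truncated to $[-C_0,C_0]$, where $C_0=1+\sup_{\mathcal C}|H|$. We set $\hat H_n=0$ if one of the local means in (3.5) fails to be positive.

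**Theorem 3.1.** *Let $d\ge2$, $q\ge1$, and let $\mathcal C$ be $\mathcal P$, or $\mathcal F_s$ with $s>2q$. For all large $n$,*

$$\sup_{f\in\mathcal C}\big(E_f(\hat H_n-H(f))^2\big)^{1/2}\le C(N^{-1/2}+\rho_n).$$

Hence (2.3) gives the exact order of the minimax error. For example, that order is $N^{-5/12}$ for $(d,q)=(3,2)$ and $N^{-7/16}$ for $(d,q)=(4,1)$.

**Remark 3.2.** For $\mathcal F_s$ and $d\ge3$, a factor $(\log n)^{1/q}$ remains between our bounds. The estimator uses $q$, $s$ and $M$, but no information about the location or shape of the zero set.

## 4. EFFICIENT ESTIMATION

For $d=2$ we have $\rho_n=o(N^{-1/2})$, and the bound (2.5) is attained.

**Theorem 4.1.** *Let $d=2$, $q\ge1$, and let $\mathcal C$ be $\mathcal P$, or $\mathcal F_s$ with $s>2q$. One can let $\chi$ and $r_0$ depend on $n$ so that, uniformly over $f\in\mathcal C$,*

$$NE_f(\hat H_n-H(f))^2\to2,\qquad N^{1/2}(\hat H_n-H(f))\xrightarrow{\mathcal D}\mathcal N(0,2).$$

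**Corollary 4.2.** *Let $d\ge2$, $q\ge1$, $s\ge2q$, and let $M$ be large enough.*

1. *$N\mathcal R_n(\mathcal P)^2$ tends to $2$ if and only if $d=2$. It is bounded if and only if $d=2$ or $(d,q)=(3,1)$.*
2. *$N\mathcal R_n(\mathcal F_s)^2$ tends to $2$ if and only if $d=2$ and $s>2q$. It tends to infinity if $d\ge3$.*

## 5. PROOFS

Positive constants $c,C$ may depend on $d,q,s,M,\chi,\gamma,v$, but not on $n$, $r_0$ or the densities. Terms written $O(\cdot)$ and $o(\cdot)$ are uniform over the class but may depend on $r_0$. We always take $n$ large. For a random variable $Y$, put $\|Y\|_{(p)}=(E_f|Y|^p)^{1/p}$.

We begin with two facts about $f_0$. Let $\beta=1/(2q)$. For $0\le\theta\le1$,

$$\eta(\theta):=H(f_0+\theta)-H(f_0)=c_q\theta^\beta+O(\theta^{2\beta}),\qquad c_q>0.\tag{5.1}$$

Indeed, the substitution $y=2\sin(\lambda_1/2)$ gives

$$\eta(\theta)=\frac1{2\pi}\int_{-2}^2\log(1+\theta y^{-2q})(1-y^2/4)^{-1/2}dy .$$

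Compare this with $\frac1{2\pi}\int_{\mathbb R}\log(1+\theta y^{-2q})dy=c_q\theta^\beta$. The region $|y|>1$ contributes $O(\theta)$ to both integrals. On $|y|\le1$ the weights differ by $O(y^2)$, and $\log(1+\theta y^{-2q})\le q\theta^{1/q}y^{-2}$.

Next, $T_n(f_0)=S\otimes\mathrm{Id}$, where $S$ is the $n\times n$ Toeplitz matrix of $(2-2\cos\lambda_1)^q$. For $q=1$ its $j$th eigenvalue is $\sigma_j=4\sin^2(j\pi/(2n+2))\ge(j/n)^2$. For general $q$, Jensen's inequality and the min-max principle show that the $j$th eigenvalue is at least $\sigma_j^q$. Hence

$$\operatorname{Tr}S^{-2}\le2n^{4q}.\tag{5.2}$$

**Proof of Theorem 2.2:** We use the Hájek–Le Cam minimax theorem (see [14]) in the following form. If the experiments and the rescaled functionals converge, then the lower limit of the minimax quadratic risks is at least the Bayes risk of any finitely supported prior in the limit experiment.

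For any fixed density $f$, the family $e^{u/\sqrt N}f$ is equivalent to $N$ independent normal variables with variance $e^{u/\sqrt N}$, and its entropy is $H(f)+u/\sqrt N$. The limit problem is to estimate $u$ from $\mathcal N(u,2)$. Finitely supported priors give Bayes risks arbitrarily close to $2$. Taking $f=f_0$ proves (2.5).

Let $(d,q)=(3,1)$ and consider $e^{u/\sqrt N}(f_0+zn^{-3})$, $z\in\{0,1\}$. In the eigenbasis of $S$ the observations are independent. Their log variances are shifted by

$$un^{-3/2}+\log\big(1+z/(n^3\sigma_j)\big),\qquad1\le j\le n,$$

each value occurring $n^2$ times. These shifts tend to zero uniformly. Moreover,

$$n^{-4}\sum_j\sigma_j^{-2}\to\sum_{j\ge1}(j\pi)^{-4}=\frac1{90},\qquad n^{-5/2}\sum_j\sigma_j^{-1}\to0.$$

The family is therefore locally asymptotically normal, and the limit consists of independent $\mathcal N(u,2)$ and $\mathcal N(z,180)$ observations. By (5.1), the rescaled functional tends to $u+c_1\sqrt z$. Under a product prior, the Bayes risk is the sum of the Bayes risks for the two terms. The second is a positive constant when $z$ is uniform on $\{0,1\}$, so (2.5) is strict.

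Finally let $d=2$, $s=2q$, and put

$$g=f_0+n^{-2q},\qquad g'=f_0+n^{-2q}(1+\cos n\lambda_2).$$

Their multiples by $e^{u/\sqrt N}$ belong to $\mathcal F_{2q}$ for bounded $u$, and $T_n(g)=T_n(g')$. By (5.1) and the strict concavity of $y^\beta$, the gap $\Delta=H(g)-H(g')$ is at least $c/n$. The average of the squared errors at $e^{u/\sqrt N}g$ and $e^{u/\sqrt N}g'$ equals the squared error about the midpoint of the two entropies, plus $\Delta^2/4$. Apply the scale family bound to the first term. Since $N\Delta^2\ge c^2$, inequality (2.5) is again strict. $\square$

**Proof of Theorem 2.1:** The terms $N^{-1/2}$ follow from (2.5). By (5.2), the Kullback divergence of the law under $f_0+\theta$ from the law under $f_0$ is at most $\theta^2n^{4q+d-1}$. It is bounded for $\theta=n^{-2q-(d-1)/2}$, while $\eta(\theta)\ge cn^{-\kappa}$. The two-point bound ([19], Th. 2.2) gives (2.3).

For (2.4), take $\ell$ as in Section 3 and $\tau=\epsilon\ell^s$, with $\epsilon$ a small constant. Write $\lambda'=(\lambda_2,\dots,\lambda_d)$. Fix a nonzero even $b\in C_c^\infty((-1,1)^{d-1})$ with $0\le b\le1$. Choose $m\asymp\ell^{1-d}$ points $z_j$ so that the cubes $\pm z_j+(-\ell,\ell)^{d-1}$ are disjoint. Set

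$$b_j(\lambda')=b\Big(\frac{\lambda'-z_j}\ell\Big)+b\Big(\frac{\lambda'+z_j}\ell\Big),\qquad f_\xi=f_0+\tau\sum_{j=1}^m\xi_jb_j,\quad\xi\in[0,1]^m.$$

These densities lie in $\mathcal F_s$; the derivatives in $\lambda_1$ already ensure the second condition in (2.1). By (5.1),

$$H(f_\xi)-H(f_0)=c_q\tau^\beta\Big(\int b_1^\beta\Big)\sum_j\xi_j^\beta+O(\tau^{2\beta}),\qquad m\int b_1^\beta\asymp1.\tag{5.3}$$

By Bernstein's theorem [1], the uniform distance on $[0,1]$ from $y^\beta$ to the polynomials of degree $k$ is at least $ck^{-2\beta}$. As in [15], duality gives probability measures $\nu_0,\nu_1$ on $[0,1]$ whose moments agree up to order $k$ and whose integrals of $y^\beta$ differ by at least $ck^{-2\beta}$. Take $k=\lceil d\log_2n\rceil$.

We compare the mixtures under $\nu_0^{\otimes m}$ and $\nu_1^{\otimes m}$ one coordinate at a time. Fix all coordinates except $\xi_j$, let $\Sigma$ be the covariance when $\xi_j=0$, and put $U=\tau\Sigma^{-1/2}T_n(b_j)\Sigma^{-1/2}$. Since $\Sigma\ge S\otimes\mathrm{Id}$ and $T_n(b_j)$ acts only on the second factor,

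$$\operatorname{Tr}U^2\le\tau^2\operatorname{Tr}(S^{-2})\,n^{d-1}\|b_j\|^2\le C\epsilon^2\le1/4.$$

Let $p_y$ be the likelihood ratio of $\mathcal N(0,\mathrm{Id}+yU)$ to $\mathcal N(0,\mathrm{Id})$. Under the latter law,

$$Ep_yp_z=\det(\mathrm{Id}-yzU^2)^{-1/2}=\exp\sum_{i\ge1}\frac{(yz)^i\operatorname{Tr}U^{2i}}{2i}.$$

Comparison with $(1-yz/4)^{-1/2}$ shows that the coefficient of $(yz)^i$ lies in $[0,4^{-i}]$. The matching of moments then gives

$$E\Big(\int p_y\,d(\nu_0-\nu_1)(y)\Big)^2\le4^{-k}.$$

Thus the two full mixtures are at total variation distance at most $m2^{-k}\to0$.

The prior means of (5.3) differ by at least $c\tau^\beta k^{-2\beta}$. The prior standard deviations are $O(\tau^\beta m^{-1/2}+\tau^{2\beta})$, which is of smaller order. By Chebyshev's inequality, an estimator whose error is a small multiple of this gap would distinguish the mixtures. Since $\tau^\beta\asymp n^{-\kappa_s}$, we obtain (2.4). $\square$

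**Proof of Theorem 3.1:** First, $\mathcal P$ is contained in $\mathcal F_s$ after increasing $M$. To see this, consider the functions

$$e_{2j}(y)=(1-\cos y)^j,\qquad e_{2j-1}(y)=\sin y\,(1-\cos y)^{j-1}.$$

The products $\prod_ie_{\alpha_i}(\lambda_i)$ with $\sum_i\lceil\alpha_i/2\rceil\le q$ form a basis of the real trigonometric polynomials with the allowed frequencies. Their leading terms at zero are multiples of distinct monomials $\lambda^\alpha$ with $|\alpha|\le2q$. So $f\mapsto J_1f(0)$ is a norm on this space, and translation invariance gives (2.1).

We now divide the proof into five lemmas. Define

$$\delta_f(\lambda)=\sup\{r\in(0,1]:J_rf(\lambda)\le2f(\lambda)\},\qquad\sup\emptyset=0.$$

This plays the role of the distance to the zeros. From the definition and (2.1),

$$J_rf\ge r^{2q}/M,\qquad f\ge\delta_f^{2q}/(2M),\qquad J_rf/f\le2\max(1,r/\delta_f)^{2q}.\tag{5.4}$$

Part (d) of the next lemma is a variant of the sublevel set estimates of van der Corput type (see [4]).

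**Lemma 5.1.** *Let $f\in\mathcal F_s$, $s>2q$, and $0<r\le1$.*

*(a) $J_rf(\mu)\le C(1+|\lambda-\mu|/r)^{2q}J_rf(\lambda)$.*

*(b) $cJ_rf\le A_rf\le CJ_rf$.*

*(c) There is a constant $K\ge4$ such that $\delta_f(\lambda)\ge Kr$ and $|\mu-\lambda|\le4r$ imply $\delta_f(\mu)\ge r$ and $|f(\mu)/f(\lambda)-1|\le1/10$.*

*(d) For every cube $Q$ of side $l\le2\pi$, $|Q\cap\{\delta_f<r\}|\le Crl^{d-1}$.*

*Proof of Lemma 5.1:* Taylor's formula bounds $J_rf(\mu)$ by $C(1+|\lambda-\mu|/r)^{2q}(J_rf(\lambda)+r^{2q})$. With (5.4), this gives (a) and the upper bound in (b).

By equivalence of norms, the modulus of the Taylor polynomial of degree $2q$ at $\lambda$ has mean at least $cJ_rf(\lambda)$ on the cube of radius $r$. The remainder is at most $Cr^{\min(1,s-2q)}J_rf(\lambda)$. This proves (b) for $r$ below a fixed constant. Larger $r$ follow because $f\ge0$.

For (c), let $\delta=\delta_f(\lambda)$. By (a), $J_\delta f\le Cf(\lambda)$ within distance $\delta$ of $\lambda$. So both $|f(\mu)-f(\lambda)|$ and $J_rf(\mu)-f(\mu)$ are at most $C(r/\delta)f(\lambda)$, and it suffices to take $K$ large.

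For (d), we first consider a function $\varphi$ on $[-y,y]$. Suppose that $c\le|\varphi^{(k)}|\le C$ and that $\varphi,\dots,\varphi^{(k-1)}$ have no zeros. We claim that

$$y^j|\varphi^{(j)}(0)|\le C|\varphi(0)|,\qquad j\le k.\tag{5.5}$$

Let $I_j=[-2^{j-k}y,2^{j-k}y]$, and suppose $|\varphi^{(j+1)}|\asymp|\varphi^{(j+1)}(0)|$ on $I_{j+1}$. Since $\varphi^{(j)}$ has no zero in $I_{j+1}$, its modulus on $I_j$ is at least $cy|\varphi^{(j+1)}(0)|$. Its oscillation there is at most $Cy|\varphi^{(j+1)}(0)|$. Hence $|\varphi^{(j)}|\asymp|\varphi^{(j)}(0)|$ on $I_j$. Downward induction proves (5.5).

Now cover $\mathcal T$ by boundedly many balls $V$ of a small fixed radius. At the center of $V$, a derivative of some order $k\le2q$ has modulus at least $c$. If $k=0$, then $\delta_f\ge c$ on $V$. If $k\ge1$, the directional derivatives satisfy $|\partial_e^kf|\ge c$ on the doubled ball, for all $e$ in a spherical cap of fixed size. Here we use the equicontinuity of the derivatives, which follows from $s>2q$.

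Choose boundedly many directions in this cap whose values control the coefficients of all homogeneous polynomials of degree at most $2q$. A rotation of one fixed finite set will do. On each chord of the doubled ball in one of these directions, Rolle's theorem shows that $f,\partial_ef,\dots,\partial_e^{k-1}f$ have at most $k^2$ zeros altogether. For small $y$, remove from each chord the points within distance $y$ of these zeros. By Fubini's theorem, this removes measure at most $Cyl^{d-1}$ from $Q$.

At the remaining points of $V$, (5.5) gives $y^j|\partial_e^jf|\le Cf$ for $j\le k$. The same holds for $k<j\le2q$, since $y^k\le Cf$. So $J_yf\le Cf$ there, which implies $\delta_f\ge y/C$. This proves (d) for small $r$, and the other values are trivial. $\square$

By (5.4) and (d), $H$ is bounded on $\mathcal C$, so $C_0$ is finite. The next lemma is a weighted form of the usual variance bound for tapered periodograms (*cf.* [5]).

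**Lemma 5.2.** *For $f\in\mathcal C$ we have $\bar f\asymp J_{1/n}f$. For every bounded real $w$ and every $p\ge2$,*

$$\Big\|\int w(I-\bar f)\Big\|_{(p)}\le C_pN^{-1/2}\|w\bar f\|.\tag{5.6}$$

*Proof of Lemma 5.2:* Poisson summation gives $\Phi(\lambda)\le C_pN(1+n|\lambda|)^{-p}$ for every $p$. Also $\Phi\ge cN$ on $\{|\lambda|\le1/(dn)\}$. The first assertion follows from Lemma 5.1(a,b).

The Gaussian fourth moment formula gives

$$0\le\operatorname{Cov}(I(\lambda),I(\mu))\le\Gamma(\lambda,\mu)^2+\Gamma(\lambda,-\mu)^2,$$

where $\Gamma(\lambda,\mu)=\int\Phi(\lambda-u)^{1/2}\Phi(\mu-u)^{1/2}f(u)\,du$. By Lemma 5.1(a),

$$f(u)\le C(\bar f(\lambda)\bar f(\mu))^{1/2}(1+n|u-\lambda|)^q(1+n|u-\mu|)^q.$$

Therefore $\Gamma(\lambda,\mu)^2\le C\bar f(\lambda)\bar f(\mu)(1+n|\lambda-\mu|)^{-2d}$. The last factor has integral at most $C/N$, and $\bar f$ is even, so Young's inequality proves (5.6) for $p=2$. For other $p$, use the inequality $\|Y\|_{(p)}\le C_p\|Y\|_{(2)}$, valid for polynomials of degree two in Gaussian variables ([12], Th. 5.10). $\square$

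**Lemma 5.3.** *If $R_0$ is a large enough constant, then $\|D_B(f,\hat g_B)\|_{(p)}\le C_p$ for all $p\ge2$, all blocks and all $f\in\mathcal C$.*

*Proof of Lemma 5.3:* For $g\in\mathcal C$ we have $\bar g\ge c\max(\delta_g,1/n)^{2q}$. Summing over dyadic values of $\delta_g$ with Lemma 5.1(d) gives

$$\|1/\bar g\|_B^2\le Cn^{4q}(n\ell)^{d-1}.\tag{5.7}$$

Next let $f,g\in\mathcal C$ and $R=1+D_B(f,g)$. We claim that

$$cR^{-C}\le\bar f/\bar g\le CR^C\quad\text{on }B^*.\tag{5.8}$$

Suppose the ratio takes a large value $y$ at $\lambda\in B^*$. By Lemmas 5.1(a) and 5.2, it is at least $2$ wherever $n|\mu-\lambda|\le cy^{1/(4q)}$. Hence $R^2\ge c\min(y^{1/(4q)},n\ell)^d$. Since also $y\le Cn^{2q}\le C(n\ell)^C$, the upper bound follows. The lower bound follows by symmetry.

We now count points of $\mathcal G_B$. On $B^*$, each $\bar g$ is uniformly within $\theta$ of an element $P_g$ of a linear space of bounded dimension. For $\mathcal F_s$ use Taylor polynomials, with $\theta=C\ell^s$. For $\mathcal P$ take $P_g=\bar g$ and $\theta=0$. By (5.7) and the choice of $\ell$, we have $\|\theta/\bar g\|_B\le C_1$ for all $g\in\mathcal C$. Fix $R_0=2C_1+1$.

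Distinct $g,g'\in\mathcal G_B$ then satisfy $\|(P_g-P_{g'})/\bar g\|_B\ge1$. If both are within distance $R\ge1$ of $f$, (5.8) gives

$$\|(P_g-P_{g'})/\bar f\|_B\ge cR^{-C},\qquad\|(P_g-P_f)/\bar f\|_B\le CR^C.$$

A comparison of volumes yields

$$\#\{g\in\mathcal G_B:D_B(f,g)\le R\}\le CR^C.\tag{5.9}$$

Since $D_B\le N^{1/2}$, the set $\mathcal G_B$ is finite.

Choose $g\in\mathcal G_B$ with $D_B(f,g)\le R_0$. By (5.8), $\bar f\asymp\bar g$ on $B^*$. Let $g'\in\mathcal G_B$ and $D=D_B(g,g')$. The Cauchy–Schwarz inequality and (5.6) give

$$E_fZ_B(g,g')\le CD-D^2/2,\qquad\|Z_B(g,g')-E_fZ_B(g,g')\|_{(p)}\le C_pD.$$

Thus, for large $D$, $g'$ beats $g$ with probability at most $C_pD^{-p}$, for every $p$. Summing over dyadic shells with (5.9) shows that all moments of $\operatorname{rad}(g)$ are bounded. Finally, one of $g,\hat g_B$ beats the other, so

$$D_B(g,\hat g_B)\le\max\{\operatorname{rad}(g),\operatorname{rad}(\hat g_B)\}=\operatorname{rad}(g).\qquad\square$$

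**Lemma 5.4.** *For $f\in\mathcal C$,*

$$\Big\|\sum_B\int_B(\Lambda\hat g_B-\Lambda f)\Big\|_{(2)}\le C\rho_n.$$

*Proof of Lemma 5.4:* Fix $B$ and $g\in\mathcal C$, and put $R=1+D_B(f,g)$. We first prove the deterministic bound

$$\int_B|\Lambda f-\Lambda g|\le CR^C\ell^{d-1}\rho_n.\tag{5.10}$$

Divide the blocks into equal cubes $Q$, called cells, with side in $[1/(2n),1/n]$. For $u=f-g$ we have

$$\sup_Q|u|\le C\Big(N\int_Q\bar u^2\Big)^{1/2}+Cn^{-s}.\tag{5.11}$$

Indeed, replacing $u$ by its Taylor polynomial of degree less than $s$ changes both $u$ and $\bar u$ on $Q$ by at most $Cn^{-s}$. After rescaling by $n$, convolution with $\Phi$ over $[-\pi,\pi]^d$ acts on these polynomials as the identity plus a bounded map which lowers the degree. It therefore has a bounded inverse, and (5.11) follows by equivalence of norms.

Let $\varepsilon_Q=\sup_Q|f-g|/\min(\bar f,\bar g)$, and let $\varepsilon$ be the function equal to $\varepsilon_Q$ on $Q$. Both $\bar f$ and $\bar g$ vary by a bounded factor on a cell. So (5.7), (5.8) and (5.11) imply

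$$\sum_{Q\subset B^*}\varepsilon_Q^2\le CR^C\big(R^2+n^{4q-2s}(n\ell)^{d-1}\big)\le CR^C.\tag{5.12}$$

Now $\Lambda f$ is a Lipschitz function of $\log f-\log A_{r_*}f$. By Lemma 5.1(c), both $\Lambda f$ and $\Lambda g$ vanish on $B$ outside

$$E=B\cap\{\min(\delta_f,\delta_g)<Kr_*\},\qquad|E|\le Cr_*\ell^{d-1}.$$

Since $1/n\le r_*\le\ell$, Lemma 5.1(a,b) gives $|\log(A_{r_*}f/A_{r_*}g)|\le CA_{r_*}\varepsilon$ on $B$. By (5.4),

$$|\log(f/g)|\le C\varepsilon+\sum_{\psi\in\{f,g\}}1_{\{\delta_\psi<1/n\}}\log\big(1+C\varepsilon(n\delta_\psi)^{-2q}\big).\tag{5.13}$$

The Cauchy–Schwarz inequality and (5.12) give

$$\int_E(\varepsilon+A_{r_*}\varepsilon)\le CR^C\Big(\frac{r_*\ell^{d-1}}N\Big)^{1/2}\le CR^C\ell^{d-1}n^{-1}(n\ell)^{\frac1{8q}-\frac{d-1}2}\le CR^C\ell^{d-1}\rho_n.$$

Consider one of the logarithmic terms in (5.13). By Lemma 5.1(d), $|Q\cap\{n\delta_\psi<y\}|\le Cy/N$. The integral of the term over $Q$ is thus at most

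$$\frac CN\int_0^\infty\log(1+C\varepsilon_Qy^{-2q})\,dy\le\frac CN\varepsilon_Q^{1/(2q)}.$$

A contributing cell lies in $\{\delta_\psi<K/n\}$, by Lemma 5.1(c). By (d), there are at most $C(n\ell)^{d-1}$ such cells in $B$. Hölder's inequality and (5.12) bound their total contribution by

$$CR^CN^{-1}(n\ell)^{(d-1)(1-1/(4q))}=CR^C\ell^{d-1}\rho_n.$$

This proves (5.10). For $\mathcal P$ there is one block, and Lemma 5.3 finishes the proof.

For $\mathcal F_s$, call a block singular if its center $\lambda_B$ satisfies $\delta_f(\lambda_B)<K\ell$. Singular blocks lie in $\{\delta_f<K^2\ell\}$, so there are at most $C\ell^{1-d}$ of them. By (5.10), Lemma 5.3 and Minkowski's inequality, they contribute at most $C\rho_n$.

If $B$ is not singular, then $f(\lambda_B)\ge c\ell^{2q}$, and on $B^*$ we have $|f/f(\lambda_B)-1|\le1/10$ and $\bar f\le Cf(\lambda_B)$. Taylor approximation on $B^*$, equivalence of norms and (5.12) give

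$$\sup_{B^*}|f-g|\le Cf(\lambda_B)\big(R^C(n\ell)^{-d/2}+\ell^{s-2q}\big).$$

If $R\le n^c$ with $c$ small, this is at most $f(\lambda_B)/10$, and then $\Lambda f=\Lambda g=0$ on $B$. For $g=\hat g_B$, Lemma 5.3 shows that $\|R^C1_{\{R>n^c\}}\|_{(2)}$ is smaller than every power of $1/n$. By (5.10), these blocks are negligible. $\square$

**Lemma 5.5.** *There is an event $\Omega$, with $P_f(\Omega^c)=O(n^{-p})$ for every $p$, on which*

$$\sum_{j=0}^{j_n}\big(H_j(\hat f_j)-H_j(f)\big)=Y_0+Y,\qquad Y_0=\int(W_0*w_0)(I-\bar f).$$

*Here $w_0$ is the derivative of $H_0$ at $f$, $\|Y_0\|_{(p)}\le C_pN^{-1/2}$, and*

$$\|Y1_\Omega\|_{(2)}\le C(r_0/N)^{1/2}+O(\rho_n)+o(N^{-1/2}).$$

*Proof of Lemma 5.5:* By (3.3), $nh_j\ge n^c$ for all $j\le j_n$. We have $c_k=\zeta_n(k/n)$, where

$$\zeta_n(y)=\sum_t\chi(t/n)\chi(t/n+y)\Big/\sum_t\chi(t/n)^2 .$$

This function equals one at zero, and its derivatives are bounded uniformly in $n$. So $W_j$ is well defined, and Poisson summation gives

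$$|W_j(\lambda)|\le C_ph_j^{-d}(1+|\lambda|/h_j)^{-p}\quad\text{for every }p.\tag{5.14}$$

The mean $E_f\hat f_j$ is obtained from $f$ by the Fourier multiplier $v(h_jk)$. It therefore differs from $f$ by at most $Ch_j^s$.

Put $\epsilon_j=(nh_j)^{-d/2}$ and $u_j=|\hat f_j-f|/J_{r_j}f$. Using (3.3), (5.4), (5.6), (5.14) and Lemma 5.1(a), we obtain

$$|E_f\hat f_j-f|\le C\epsilon_j^2J_{r_j}f,\qquad\sup_\lambda\|u_j(\lambda)\|_{(p)}\le C_p\epsilon_j.\tag{5.15}$$

Let $\Omega$ be the event that all $u_j$ are everywhere below a sufficiently small constant. Outside an event of probability $O(n^{-p})$, we have $\sum x_t^2\le nN$, and then the gradients of the $\hat f_j$ are bounded by a fixed power of $n$. Markov's inequality and (5.15), applied on a grid of polynomial size, now give $P_f(\Omega^c)=O(n^{-p})$.

Write $r=r_j$. The integrand of $H_j(g)$ is $\Psi(g,A_rg,A_{2r}g)$, where $\Psi$ is smooth on $\mathbb R\times(0,\infty)^2$ and is the same for all $j\ge1$. Its first and second derivatives are homogeneous of degrees $-1$ and $-2$. Suppose $\Omega$ holds and $g$ lies on the segment from $f$ to $\hat f_j$. By Lemma 5.1(a,b), the three arguments divided by $J_rf$ stay in a fixed compact subset of the domain.

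Put $E_0=\mathcal T$ and $E_j=\{\delta_f<Kr_j\}$ for $j\ge1$. Outside $E_j$, Lemma 5.1(c) shows that $g/A_rg$ and $g/A_{2r}g$ exceed $1/2$, so $\Psi$ vanishes near these arguments. Taylor's formula yields

$$\Big|H_j(\hat f_j)-H_j(f)-\int w_j(\hat f_j-f)\Big|\le C\int_{E_j}\big(u_j^2+A_{2r}(u_j^2)\big),\tag{5.16}$$

where $w_j=\partial_1\Psi+A_r\partial_2\Psi+A_{2r}\partial_3\Psi$, evaluated at $f$. This function is deterministic and satisfies $|w_j|\le C/J_rf$. It vanishes outside the $2r$-neighborhood $E_j'$ of $E_j$. By Lemma 5.1(c,d), $|E_j'|\le Cr_j$ for $j\ge1$.

The centered linear term is $Y_j=\int(W_j*w_j)(I-\bar f)$. By Lemma 5.1(a),

$$|W_j*w_j|(\lambda)\bar f(\lambda)\le C\int_{E_j'}|W_j(\lambda-\mu)|(1+|\lambda-\mu|/h_j)^{2q}d\mu.$$

Young's inequality, (5.14) and (5.6) give $\|Y_j\|_{(p)}\le C_p(|E_j'|/N)^{1/2}$. This proves the bound for $Y_0$, and also $\sum_{j\ge1}\|Y_j\|_{(2)}\le C(r_0/N)^{1/2}$.

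By (5.15), the bias of the linear term and the right side of (5.16) have norm at most $C|E_j'|\epsilon_j^2$. It remains to bound

$$\sum_{j=0}^{j_n}r_j\epsilon_j^2\le\sum_jr_j(nr_j)^{-d}+\sum_jr_j(n^sr_j^{2q})^{-d/(s+d)}.$$

The first sum is at most $Cn^{-1}(nr_*)^{1-d}\le C\rho_n$. The terms of the second are monotone in $r_j\in[1/n,1]$, so that sum is at most

$$C\log n\,\big(n^{-sd/(s+d)}+n^{-1-(s-2q)d/(s+d)}\big).\tag{5.17}$$

For $\mathcal P$, both exponents exceed $d/2$ because $s=4q+d+1$. The same is true for $\mathcal F_s$ when $d=2$, because $s>2q\ge2$. For $\mathcal F_s$ and $d\ge3$, both exponents exceed $\kappa_s$. For the first, use $2\kappa\le d$ and $2s+d-1>s+d$; for the second, use the last expression in (2.2). So (5.17) is always $o(N^{-1/2}+\rho_n)$. $\square$

We can now finish the proof of Theorem 3.1. The truncation of (3.5) leaves errors in $[-1,1]$ unchanged and is a contraction. It therefore adds at most $|Y_0|1_{\{|Y_0|>1\}}$ to the remainder. On $\Omega^c$, the remainder is at most $2C_0+|Y_0|$. Both contributions are negligible. By (3.2) and Lemmas 5.4 and 5.5,

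$$\|\hat H_n-H(f)-Y_0\|_{(2)}\le C(r_0/N)^{1/2}+O(\rho_n)+o(N^{-1/2}).\tag{5.18}$$

Since $\|Y_0\|_{(2)}\le CN^{-1/2}$, the theorem follows. $\square$

**Proof of Theorem 4.1:** First fix $\chi$ and $r_0$. As $f$ ranges over $\mathcal C$, the functions $f$ and $w_0$ are even, uniformly bounded and equicontinuous. Since $\int W_0=1$ and $h_0\to0$, (5.14) shows that $W_0*w_0-w_0\to0$ uniformly.

The variable $Y_0$ is the centered quadratic form with matrix

$$V=\operatorname{diag}(a)\,T_n(W_0*w_0)\operatorname{diag}(a).$$

We claim that

$$N\operatorname{Var}Y_0=2N\operatorname{Tr}(VT_n(f))^2=2k_\chi\int w_0^2f^2+o(1),\qquad k_\chi=\frac{\int\chi^4}{(\int\chi^2)^2}.\tag{5.19}$$

Indeed, the normalized trace is multilinear in its four symbols and is bounded by $C$ times the product of their uniform norms. For exponentials it is either zero or a Riemann sum with the stated limit. Approximation by trigonometric polynomials proves (5.19), uniformly on bounded equicontinuous families.

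We have $|w_0f|\le C$, and $w_0f=1$ wherever $\delta_f\ge K^2r_0$. By Lemma 5.1(d),

$$\Big|\int w_0^2f^2-1\Big|\le Cr_0.$$

The eigenvalues of $VT_n(f)$ are $O(1/N)$. For small $r_0$, Lyapunov's theorem therefore shows that $Y_0/(\operatorname{Var}Y_0)^{1/2}$ is asymptotically standard normal, uniformly in $f$.

Given an integer $i$, choose $\chi$ with $k_\chi\le1+1/i$. Then choose $r_0$ so small that the terms $Cr_0$ above and $Cr_0^{1/2}$ in (5.18) are at most $1/i$. Since $d=2$, we have $N^{1/2}\rho_n\to0$. So for $n$ beyond some $n_i$, the error in the normal approximation and the normalized remaining errors in (5.18) and (5.19) are at most $1/i$, uniformly over $\mathcal C$. Take $n_i$ increasing and use the $i$th choice for $n_i\le n<n_{i+1}$. Both assertions follow. $\square$

**Proof of Corollary 4.2:** We have $\kappa\ge d/2$ exactly when $d-1\ge2q(d-2)$, that is, when $d=2$ or $(d,q)=(3,1)$. For $d\ge3$ we also have $\kappa_s<\kappa\le d/2$. Now combine Theorems 2.1, 2.2, 3.1 and 4.1. For $d\ge3$ and $s=2q$, use the inclusion $\mathcal F_{2q+1}\subset\mathcal F_{2q}$. $\square$
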